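# The Price of No-Regret in Games with Random Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how fast no-regret dynamics can approach the equilibrium of a game with random payoffs. Our starting point is the opinion formation game of Fotakis, Kandiros, Kontonis and Skoulakis, where each agent meets one random friend per round. They conjectured that no-regret agents cannot beat expected error $1/t$, because they have too little information.

We show that the rate is determined by the regret guarantee itself, and we find the exact exponent. In every smooth game with random payoffs and an interior equilibrium, worst-case regret $R(t)$ limits the mean squared error to $t^{-1}e^{-(1+o(1))R(t)/\kappa}$, where $\kappa$ is the ratio of noise to curvature at the equilibrium. This holds even for players who know the game. The exponent is attained whenever the equilibrium is unique and $R(t)\gg\log t$. For mixed equilibria of finite games and $R(t)\gg\sqrt{t\log t}$, the exact exponent is $R(t)^2/(2vt)$, for an explicit variance $v$.

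In opinion formation games, limited information has no effect on the exponent. One deterministic rule, which knows nothing about the graph and sees one anonymous opinion per round, attains it on every instance. With regret $c\ln t$, the optimal worst-case expected error is $t^{-1/2-2c+o(1)}$. Hence the conjectured $1/t$ barrier holds at the minimax regret constant $c=1/4$ and fails at every larger one.

## 1 Introduction

### 1.1 Opinion Formation Games with Random Payoffs

In the Friedkin-Johnsen model [FJ90], each agent repeatedly averages her internal opinion with the opinions of all her friends. This is the best response dynamics of a game with quadratic costs [BKO11], and it converges exponentially fast. Fotakis, Kandiros, Kontonis and Skoulakis [FKKS18] introduced the following variant.

**Definition 1.** *An instance $I=(G,s,\alpha)$ consists of a loopless graph, possibly directed, in which each agent $i$ has a nonempty set $N_i$ of neighbors, an internal opinion $s_i\in[0,1]$ and a self confidence $\alpha_i\in(0,1]$. At round $t$, agent $i$*

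- *expresses an opinion $x_i(t)\in[0,1]$,*
- *meets an independent uniformly random neighbor $W_i(t)$ and learns $b_i(t)=x_{W_i(t)}(t)$,*
- *pays $(1-\alpha_i)(x_i(t)-b_i(t))^2+\alpha_i(x_i(t)-s_i)^2$.*

The expected costs have a unique Nash equilibrium $x^*$. Let $\rho=\min_i\alpha_i$. It is proved in [FKKS18] that fictitious play has logarithmic regret and expected error $\widetilde O(t^{-\min(\rho,1/2)})$. That paper also gives a much faster rule, which uses knowledge of the graph and has no regret guarantee. Its Claim 1, left unproved, says that no no-regret algorithm achieves expected error $o(t^{-1-\epsilon})$ on all instances.

### 1.2 Regret Budgets

The regret of a player after $T$ rounds is her total cost minus the total cost of her best fixed action in hindsight. To compare regret with speed, we treat the regret guarantee as a parameter.

**Definition 2.** *A budget is a function $R:\mathbb N\to[1,\infty)$ such that $R(t)-\frac14\ln t$ is nondecreasing and $R(t)/t$ is nonincreasing with limit $0$. A player respects $R$ if her regret is at most $(1+o(1))R(T)$, uniformly over all sequences of opponents' actions and random outcomes. In the game of Definition 1 we normalize the bound to $((1-\alpha_i)^2+o(1))R(T)$.*

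Up to lower order terms, the budgets include $c\ln t$ for $c\ge1/4$, $t^\gamma$ for $0<\gamma<1$, and $t/\ln t$. Every algorithm with worst-case regret $o(T)$ respects some budget. Fictitious play respects $\frac14\ln t$, and this constant is minimax optimal [TW00].

**Question.** *How fast can players who respect $R$ converge to equilibrium? How much of the slowdown is caused by limited information?*

### 1.3 Our Results and Techniques

For opinion formation we propose Algorithm 1. The agent keeps the fictitious play belief $f_t$ and an estimate $z_t$ of the *current* average opinion of her neighbors. She best responds to $z_t$, unless the regret of doing so approaches her budget. In that case she shifts weight to $f_t$. For $\varepsilon\in[0,1]$, let $\phi_\varepsilon(y)$ be the projection of $\frac{1+2\varepsilon}{1+e^{-y/3}}-\varepsilon$ onto $[0,1]$.

---

**Algorithm 1** Guarded Best Response (for an agent with parameters $s,\alpha$)

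Initially $f_1=z_1=1/2$, $y_1=0$ and $U_1=1$. At round $t$, skipping steps 1 and 2 if $t=1$:

1. Let $f_t$ be the mean of $b_1,\dots,b_{t-1}$. Let $m=\lceil\ln(2+t/R(t))\rceil$, and let $K$ be the largest factorial not exceeding $m$. The *window* consists of the observations $b_r$ with $t/2\le r<t$.
2. For $k=1,\dots,K$, let $\chi_k$ be the least value at which the empirical distribution function of the window reaches $(k-\frac12)/K$. Average the $m^5$ latest observations of the window that lie within $1/m$ of $\chi_k$ (all of them if there are fewer). Let $z_t$ be the mean of these $K$ averages.
3. Let $w_t=\phi_{1/U_t^2}(y_t)$ and $p_t=(1-w_t)z_t+w_tf_t$. Express $\alpha s+(1-\alpha)p_t$ and observe $b_t$.
4. Set
$$\begin{aligned}
D_t&=(z_t-b_t)^2-(f_t-b_t)^2,\\
a_t&=R(t+1)-R(t)-\tfrac14\ln(1+\tfrac1t)+\tfrac1t\left(b_t(1-b_t)+(f_t-\tfrac12)^2\right),\\
y_{t+1}&=\min\{y_t+D_t-a_t,\ 3\ln(1+t^2)\},\qquad U_{t+1}=U_t+(z_t-f_t)^2.
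\end{aligned}$$

---

The rate depends on the instance through one number, the largest disagreement that an agent sees at equilibrium:
$$\sigma^2=\max_{i:\,\alpha_i<1}\operatorname{Var}\big(x^*_{W_i(t)}\big)\le\tfrac14 .$$
All norms below are maximum norms. In Sections 3 and 4 we prove the following.

**Theorem 1.** *For every budget $R$, Algorithm 1 has regret at most $(1-\alpha)^2(R(T)+O(1))$ on every sequence of observations. If all agents use it, then for every instance with $\sigma>0$ and every fixed $q\ge1$,*
$$\mathbf E\big[\|x(t)-x^*\|^q\big]\le t^{-q/2}\exp\Big(-(1-o(1))\frac{R(t)}{2\sigma^2}\Big).$$
*If $\sigma=0$, the bound holds with any positive constant in place of $\sigma$.*

This is optimal because of a law that holds far beyond opinion formation.

**Definition 3.** *In a smooth game with random payoffs, each of finitely many players picks $x_i$ from a compact convex set $X_i\subset\mathbb R^{k_i}$. A state $\omega$ is then drawn, afresh in each round, from a fixed distribution on a finite set. Player $i$ pays $c_i(x,\omega)$, which is $C^2$ in $x$ and uniformly strongly convex in $x_i$.*

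*Let $x^*$ be a Nash equilibrium of the expected costs, with $x_i^*$ interior to $X_i$. Let $\Sigma_i$ be the covariance of $\nabla_{x_i}c_i(x^*,\omega)$, and let $H_i=\mathbf E[\nabla^2_{x_i}c_i(x^*,\omega)]$. Define*
$$\kappa_i=\max_{a\ne0}\frac{a^\top\Sigma_ia}{a^\top H_ia}.$$

**Theorem 2.** *Consider a smooth game with random payoffs and a budget $R$.*

*(a) Suppose that $x_i^*$ is interior, $\kappa_i>0$, and player $i$ respects $R$. Whatever the players know and however they communicate, for every $\epsilon>0$ there are infinitely many $t$ with*
$$\mathbf E\big[\|x(t)-x^*\|^2\big]\ge t^{-1}\exp\big(-(1+\epsilon)R(t)/\kappa_i\big).$$

*(b) Suppose that $x^*$ is interior and is the only equilibrium, that $\kappa=\max_i\kappa_i>0$, and that $R(t)/\ln t\to\infty$. Players who know the game and observe past actions and states can all respect $R$ and achieve*
$$\mathbf P[x(t)\ne x^*]\le\exp\big(-(1-o(1))R(t)/\kappa\big).$$

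In particular, one no-regret player with $\kappa_i>0$ rules out exponential convergence in expectation. For opinion formation we obtain the following.

**Corollary 1.** *(a) On every instance with $\sigma>0$ and for every budget $R$, no dynamics respecting $R$ improves the constant $1/(2\sigma^2)$ in the case $q=2$ of Theorem 1.*

*(b) For $c\ge1/4$ and $R(t)=c\ln t+O(1)$, Algorithm 1 has $\mathbf E\|x(t)-x^*\|\le t^{-1/2-2c+o(1)}$ on every instance. There is an instance with three agents on which no dynamics respecting $R$ achieves $O(t^{-1/2-2c-\epsilon})$, for any $\epsilon>0$.*

Thus Claim 1 of [FKKS18] is true for algorithms with the minimax regret constant, and has a counterexample for each larger constant. At the worst-case regret of fictitious play, the rate improves from $\widetilde O(t^{-\min(\rho,1/2)})$ to the optimal $t^{-1+o(1)}$.

Payoffs are also random in an ordinary finite game, because actions are sampled. Let $x_i(t)$ now be the mixed strategy of player $i$. Her regret is computed from the costs $c_i(x_i(t),A_{-i}(t))$, where $A_{-i}(t)$ denotes the independently sampled actions of the others. For a Nash equilibrium $x^*$ and a pure action $u$ of player $i$, put
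$$g_{i,u}(A_{-i})=c_i(x_i^*,A_{-i})-c_i(u,A_{-i}),\qquad v=\max\{\operatorname{Var}g_{i,u}:\mathbf Eg_{i,u}=0\},$$
where $A_{-i}\sim x^*_{-i}$. For example, matching pennies with costs $\pm1$ has $v=1$.

**Theorem 3.** *Let $x^*$ be any equilibrium of a finite game with $v>0$, and let $R$ be a budget with $R(t)^2/(t\ln t)\to\infty$.*

*(a) If all players respect $R$, then for every $\epsilon>0$ there are infinitely many $t$ with $\mathbf E\|x(t)-x^*\|\ge\exp(-(1+\epsilon)R(t)^2/(2vt))$.*

*(b) Players who know the game and observe past pure actions can all respect $R$ and achieve $\mathbf P[x(t)\ne x^*]\le\exp(-(1-o(1))R(t)^2/(2vt))$.*

All statements are asymptotic for a fixed game. The lower bounds cannot hold for every $t$, since informed players can play $x^*$ on a sparse set of rounds at a cost of $o(R)$ in regret.

The lower bounds come from unlikely runs of outcomes on which staying at $x^*$ would exceed the budget. A player must move on such a run even if she knows that it is only noise. The main difficulty in Theorem 1 is that her move changes what her neighbors observe, and may force them to move as well. We show that $z_t$ tracks these moves accurately enough that cascades do not affect the exponent.

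### 1.4 Related Work

The closest work is [FKKS18]. Its published version [FKKS23] proves the $t^{-1-\epsilon}$ bound in a larger model with unknown real meeting probabilities, by reduction from Bernoulli estimation. That result does not cover uniform meetings, or agents who know the instance. Our quantiles are an oblivious form of the frequency rounding in [FKKS18, Section 6]. The fact that a rational mean can be identified from samples goes back to Cover [Cov73].

Muthukumar, Phade and Sahai [MPS20] prove that mean-based monotone algorithms with regret $O(\sqrt T)$ do not converge almost surely in competitive $2\times2$ games. They also indicate that, for the algorithms they study, lower regret means slower convergence. Theorem 3 gives the exact exponent of this trade-off, over all algorithms and all finite games, for budgets above $\sqrt{T\ln T}$. Cheng, Sun and Feng [CSF26] determine the almost sure rate at regret $O(\sqrt T)$ for rules that see only action counts in $2\times2$ games. The lower bounds of Fiegel et al. [FMK+26] concern unknown games and bandit feedback. The exponential rates of [CHM17] concern pure equilibria.

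In stochastic bandits, Bubeck, Munos and Stoltz [BMS11] show that simple regret is at best exponentially small in cumulative regret. There the cause is a lack of exploration, whereas our players may have nothing to learn. Our change of measure is in the tradition of Bahadur [Bah60]. Protecting a favored strategy by mixing it with a safe one appears in [EKMW08, KP11, SNL14], and the cap on $y_t$ is a form of the fixed share method [HW98].

## 2 Preliminaries

### 2.1 Notation

Constants $C,c>0$ may depend on the game and the budget, and may change from line to line. Asymptotic estimates are stated for sufficiently large $t$. Put
$$h(t)=t/R(t),\qquad m(t)=\lceil\ln(2+h(t))\rceil,$$
and write $h,m$ for their values at $t$. Both functions are nondecreasing and unbounded. We have $R(t)\ge\frac14\ln t$, $m=O(\ln t)$ and $R(t+1)-R(t)\le1/h$. Also $m(\tau)=m-O(1)$ for $\tau\in[t/8,t]$.

For fixed $\eta\in(0,1/2)$, let $t_0=t_0(t,\eta)$ be the least integer with $R(t_0)\ge\eta R(t)$. Definition 2 gives
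$$R(t_0)\le2\eta R(t),\qquad\ln t_0\le8\eta R(t),\qquad t_0\le\lceil\eta t\rceil,\qquad t_0/R(t)\ge\eta h(t_0)\to\infty.\tag{1}$$

### 2.2 Online Convex Optimization and No Regret Algorithms

If an agent expresses $\alpha s+(1-\alpha)p$, her cost is $(1-\alpha)^2(p-b_t)^2$ plus a term independent of $p$. Her regret is therefore $(1-\alpha)^2\operatorname{Reg}_T(p)$, where
$$\ell_t(u)=(u-b_t)^2,\qquad\operatorname{Reg}_T(p)=\sum_{t\le T}\ell_t(p_t)-\min_u\sum_{t\le T}\ell_t(u).$$
The minimum is attained at $f_{T+1}$.

In Section 6 we use three standard facts, valid for all horizons simultaneously [CBL06, Chapters 2 and 3; HAK07].

- **(F1)** For uniformly strongly convex losses with bounded gradients on a compact convex set, playing the minimizer of the past losses has regret $O(\ln T)$.
- **(F2)** Such losses are exp-concave. The exponentially weighted average of two experts, with a suitable constant learning rate, has total loss at most that of either expert plus $O(1)$. Its weights depend only on past losses.
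- **(F3)** For bounded linear losses on a simplex, Hedge with a decreasing learning rate has regret $O(\sqrt T)$.

### 2.3 Rare Events

We use the inequalities of Hoeffding and Azuma. We also use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $A$ with probability at most $1/A$.

An event indexed by $t$ is *rare* if its probability is at most $\exp(-t/m^C)$ for some $C$. It is *negligible* if its probability is $o(e^{-CR(t)})$ for every $C$. Since $t/m^C=R(t)h/m^C$, rare events are negligible. Both properties survive unions of polynomially many events with a uniform bound, because $\ln t=O(R(t))$.

## 3 Guarded Best Response Convergence Rate

In this section all agents use Algorithm 1. We write $f_i(t),z_i(t),\dots$ for the variables of agent $i$, and $f(t),z(t),\dots$ for the corresponding vectors. We need the following deterministic lemma, which is proved in Section 4.

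**Lemma 1.** *For every sequence $b_t\in[0,1]$ and all $1\le T_0\le T$:*

*(a) $\operatorname{Reg}_T(p)\le R(T)+C$.*

*(b) $\sum_{T_0<t\le T}(\ell_t(p_t)-\ell_t(z_t))\le6\ln T_0+C$.*

*(c) If $w_{T+1}>0$, then $\operatorname{Reg}_T(z)-\operatorname{Reg}_{T_0}(z)\ge R(T)-R(T_0)-6\ln(T_0U_{T+1})-C$.*

*(d) $|w_{t+1}-w_t|\le3|z_t-f_t|+1/h(t)$ for all $t$.*

Let $d_i=|N_i|$ and $d=\max_id_i$, and let $(Px)_i$ be the average of $x$ over $N_i$. Put
$$e(t)=x(t)-x^*,\qquad\mu(t)=Px(t),\qquad\mu^*=Px^*,\qquad\xi_i(t)=b_i(t)-\mu_i(t).$$
The $\xi_i(t)$ are martingale differences. The variables $b_i^*(t)=x^*_{W_i(t)}$ are i.i.d. over time, and we set $S_i(t)=\sum_{\tau<t}(b_i^*(\tau)-\mu_i^*)$. Since $x_i^*=\alpha_is_i+(1-\alpha_i)\mu_i^*$,
$$e_i(t)=(1-\alpha_i)(p_i(t)-\mu_i^*).\tag{2}$$
Since $|b_i(\tau)-b_i^*(\tau)|\le\|e(\tau)\|$,
$$\|f(t)-\mu^*\|\le\frac1{t-1}\Big(\|S(t)\|+\sum_{\tau<t}\|e(\tau)\|\Big).\tag{3}$$

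Partition each $N_i$ into *classes* according to the value of $x_j^*$. For a class $B$, let $\mathcal L_{i,B}(\tau)$ be the last $m(\tau)^5$ rounds before $\tau$ in which $i$ met a member of $B$. The first step shows that agents recognize the classes and weight them exactly. Its proof is in Appendix A.

**Lemma 2.** *Outside a rare event, $\|e(\tau)\|$, $\|f(\tau)-\mu^*\|$ and $\|z(\tau)-\mu^*\|$ are at most $m^{-10}$ for all $\tau\in[t/8,t]$. Moreover, for all $i$ and all $\tau\in[t/4,t]$,*
$$z_i(\tau)-\mu_i^*=\sum_B\frac{|B|}{d_i}\cdot\frac1{m(\tau)^5}\sum_{r\in\mathcal L_{i,B}(\tau)}e_{W_i(r)}(r).\tag{4}$$

Equation (4) has no additive sampling noise. The error therefore contracts quickly whenever nobody puts weight on $f$.

**Lemma 3.** *Outside a rare event, the following holds for all $t/4\le r\le\tau\le t$ with $\tau-r\ge t/m$. Let $F$ be the largest value of $|f_i(r')-\mu_i^*|$ over $r'\in[r,\tau]$ and agents with $\alpha_i<1$ and $w_i(r')>0$, with $F=0$ if there are none. Then*
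$$\|e(\tau)\|,\ \|z(\tau)-\mu^*\|\le\max\{F,\ e^{-t/m^7}\}.$$

*Proof.* Cut $[r,\tau)$ into blocks of $2dm^5$ rounds. Call a block full if every agent meets each of her classes at least $m^5$ times in it. Blocks are full independently, with probability tending to $1$. Outside a rare event, every interval under consideration contains at least $t/(8dm^6)$ full blocks, and (4) holds.

We claim that $\|e\|\le\max\{F,(1-\rho)^k\}$ in all rounds of $[r,\tau]$ after the $k$-th full block. This is trivial for $k=0$. After full block $k+1$, formula (4) involves only rounds after full block $k$. Hence $\|z-\mu^*\|\le\max\{F,(1-\rho)^k\}$, and (2) gives the claim for $k+1$. The lemma follows from the number of full blocks. ∎

Define
$$\Phi_t=t^{-1/2}+\max_{t/4\le\tau\le t}\|f(\tau)-\mu^*\|.$$
By Lemma 3, outside a rare event,
$$\|e(\tau)\|,\ \|z(\tau)-\mu^*\|\le\Phi_t\qquad\text{for all }\tau\in[t/3,t].\tag{5}$$
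The next lemma says that $z$ follows the moving target $\mu$ at a much finer scale than $\Phi_t$. Its proof is also in Appendix A.

**Lemma 4.** *Outside a rare event, $\sum_{t/2<\tau\le t}\|z(\tau)-\mu(\tau)\|^2\le Cm^{-4}\,t\Phi_t^2$.*

Combining this with Lemma 1(b) bounds $\Phi_t$ itself.

**Lemma 5.** *Outside a negligible event, $t\Phi_t^2\le mR(t)$.*

*Proof.* Let $\bar R=\sqrt m\,R(t)$ and $t_1=t/h^{4/5}=R(t)h^{1/5}$. Outside a negligible event, the following three statements hold.

First, the conclusion of Lemma 4 holds at every time $T\in[t_1,t]$. Indeed, each failure has probability at most $\exp(-t_1/m^C)$.

Second, $\|S(T)\|\le\sqrt{T\bar R}$ for all $T\le t$, by Hoeffding's inequality.

Third, for all $i$ and $T\le t$, with sums over $\tau\in(T/2,T]$,
$$\sum2(p_i-z_i)\xi_i\le\tfrac14\sum(p_i-z_i)^2+\bar R.\tag{6}$$
Indeed, $\exp\big(\sum[(p_i-z_i)\xi_i-\frac18(p_i-z_i)^2]\big)$ has expectation at most $1$ by Hoeffding's lemma, so each failure has probability at most $e^{-\bar R/2}$.

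Fix $T\in[t_1,t]$. For agent $i$,
$$\ell_\tau(p_i)-\ell_\tau(z_i)=(p_i-\mu_i)^2-(z_i-\mu_i)^2-2(p_i-z_i)\xi_i.$$
By Lemma 1(b), the left side sums to at most $\bar R$ over $(T/2,T]$. Using (6) and $(p_i-z_i)^2\le2(p_i-\mu_i)^2+2(z_i-\mu_i)^2$, we get
$$\sum(p_i-\mu_i)^2\le3\sum(z_i-\mu_i)^2+4\bar R.$$
Since $\mu-\mu^*=Pe$, equation (2) gives $\|e\|\le\|p-\mu\|/\rho$. Lemma 4 and the Cauchy-Schwarz inequality now yield
$$\sum_{T/2<\tau\le T}\|e(\tau)\|\le Cm(t_1)^{-2}\,T\Phi_T+C\sqrt{T\bar R},$$
where $t_1$ is rounded up inside $m(\cdot)$.

Let $A(T)=\sum_{\tau\le T}\|e(\tau)\|$. By (3), $T\Phi_T\le C(\sqrt{T\bar R}+A(T))$. As $m(t_1)\to\infty$, it follows that
$$A(T)\le2^{1/4}A(\lfloor T/2\rfloor)+C\sqrt{T\bar R}\qquad(t_1\le T\le t).$$
Iterate from $t$ until the argument falls below $t_1$, where $A\le t_1$. This gives
$$A(t)\le(2t/t_1)^{1/4}t_1+C\sqrt{t\bar R}.$$
The first term is $O(th^{-3/5})$, which is at most $\sqrt{tR(t)}=th^{-1/2}$. Hence $t\Phi_t^2\le C\bar R\le mR(t)$. ∎

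We can now prove the main theorem on opinion formation.

*Proof of Theorem 1.* The regret bound is Lemma 1(a). For the rate, fix a small $\eta>0$ and take $t_0$ as in (1). Let $\mathcal G$ be the event that the conclusions of Lemmas 2 to 5 hold at every time $T\in[t_0,t]$. Its complement is negligible, since $R(T)\ge\eta R(t)$ for these $T$.

*Step 1: two bounds on $\mathcal G$.* Cover $(t_0,t]$ by the intervals $(T/2,T]$, where $T$ runs through $t,\lfloor t/2\rfloor,\dots$ as long as $T>t_0$. List these values as $T_0<T_1<\cdots$. Then $T_j\ge2^jt_0$, so $m(T_j)\ge j\ln2+\ln(t_0/R(t))$. By Lemmas 4 and 5 and (1),
$$\sum_{t_0<\tau\le t}\|z(\tau)-\mu(\tau)\|^2\le CR(t)\sum_jm(T_j)^{-3}=o(R(t)).\tag{7}$$
By (5) and Lemma 5, $U_i(t)\le1+t_0+CmR(t)\ln t$. Therefore
$$\ln U_i(t)\le8\eta R(t)+o(R(t)).\tag{8}$$

*Step 2: a positive weight requires a large deviation.* Let $\mathcal B$ be the event that $w_i(T+1)>0$ for some $T+1\in[t-\lceil t/m\rceil,t]$ and some $i$ with $\alpha_i<1$. For such $T$ we have $R(T)=(1-o(1))R(t)$. On $\mathcal G\cap\mathcal B$, Lemma 1(c), (1) and (8) give
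$$\operatorname{Reg}_T(z_i)-\operatorname{Reg}_{t_0}(z_i)\ge(1-99\eta)R(t).$$

Fix a deterministic $t^{-1/2}$-net $\mathcal U_i$ of the points of $[0,1]$ within $\sqrt{m/h}$ of $\mu_i^*$, of size $O(\sqrt{mR(t)})=e^{o(R(t))}$. By Lemma 5, some $u\in\mathcal U_i$ is within $t^{-1/2}$ of the minimizer $f_i(T+1)$. Its total loss up to $T$ exceeds the minimum by at most $1$. Thus
$$\sum_{t_0<\tau\le T}\big(\ell_\tau(z_i)-\ell_\tau(u)\big)\ge(1-99\eta)R(t)-1.$$
On the other hand,
$$\begin{aligned}
\ell_\tau(z_i)-\ell_\tau(u)&=2(u-z_i)\xi_i-(u-\mu_i)^2+(z_i-\mu_i)^2\\
&\le\underbrace{2(u-z_i)\xi_i-(1-\eta)(u-z_i)^2}_{X_\tau}+\eta^{-1}(z_i-\mu_i)^2.
\end{aligned}$$
By (7), we conclude that $\sum_{t_0<\tau\le T}X_\tau\ge(1-100\eta)R(t)$.

*Step 3: the probability of this deviation.* Fix $i$ and $u\in\mathcal U_i$, and let $\delta=m(t_0)^{-10}+\sqrt{m/h}=o(1)$. Let $X'_\tau=X_\tau$ if $\|e(\tau)\|\le\delta$ and $|u-z_i(\tau)|\le\delta$, and let $X'_\tau=0$ otherwise. This condition is determined before the meetings of round $\tau$. By Lemma 2 it holds throughout $(t_0,t]$ on $\mathcal G$.

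When the condition holds, the conditional variance of $\xi_i(\tau)$ is at most $(\sigma+\delta)^2$. Put $\lambda=(1-\eta)/(2(\sigma^2+\eta))$. Since $|\xi_i|\le1$ and $\delta\to0$, Taylor's theorem gives
$$\ln\mathbf E\big[e^{2\lambda(u-z_i)\xi_i}\mid\text{past}\big]\le2\lambda^2(u-z_i)^2(\sigma^2+\eta)=\lambda(1-\eta)(u-z_i)^2.$$
So $\exp(\lambda\sum_{t_0<\tau\le T}X'_\tau)$ is a supermartingale in $T$. Ville's inequality and a union bound over $i$ and $u$ give
$$\mathbf P[\mathcal G\cap\mathcal B]\le\exp\big(-\lambda(1-100\eta)R(t)+o(R(t))\big).$$

*Step 4: the expectation.* On $\mathcal G\setminus\mathcal B$, Lemma 3 gives $\|e(t)\|\le e^{-t/m^7}$. On $\mathcal G\cap\mathcal B$, we have $\|e(t)\|\le\Phi_t\le t^{-1/2}e^{o(R(t))}$. The contributions of $\mathcal G^c$ and $\mathcal G\setminus\mathcal B$ are smaller than $t^{-q/2}e^{-CR(t)}$ for every $C$. Hence
$$\mathbf E\|e(t)\|^q\le t^{-q/2}\exp\big(-\lambda(1-100\eta)R(t)+o(R(t))\big).$$
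Letting $\eta\to0$ completes the proof, including the case $\sigma=0$. ∎

## 4 Guarded Best Response is no-regret

We fix one agent and an arbitrary sequence $b_t\in[0,1]$. The argument works for any choice of $z_t\in[0,1]$.

*Proof of Lemma 1.* Definition 2 gives $0\le a_t\le2/h(t)$. The minimum total loss grows by $(1-1/t)(b_t-f_t)^2$ in round $t$, so $\operatorname{Reg}_T(f)=\sum_{t\le T}(b_t-f_t)^2/t$. From $f_{t+1}=f_t+(b_t-f_t)/t$ we get
$$\frac{b_t(1-b_t)+(f_t-\frac12)^2}{t}=\frac1{4t}-\frac{(b_t-f_t)^2}{t}+(f_t-\tfrac12)^2-(f_{t+1}-\tfrac12)^2+\frac{(b_t-f_t)^2}{t^2}.$$
Summing, and using $\sum_{t\le T}D_t=\operatorname{Reg}_T(z)-\operatorname{Reg}_T(f)$, we obtain
$$\sum_{t\le T}a_t=R(T)-\operatorname{Reg}_T(f)+O(1),\qquad\sum_{t\le T}(D_t-a_t)=\operatorname{Reg}_T(z)-R(T)+O(1).\tag{9}$$

*The potential.* Let $\Psi_\varepsilon(y)=\int_{-\infty}^y\phi_\varepsilon$. It is nonnegative, nondecreasing and $1$-Lipschitz. Both $\phi_\varepsilon$ and $\Psi_\varepsilon$ vanish for $y\le-3\ln(1+1/\varepsilon)$. The symmetry $\phi_\varepsilon(y)+\phi_\varepsilon(-y)=1$ gives $\Psi_\varepsilon(y)=y+\Psi_\varepsilon(-y)$.

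Write $\varepsilon_t=U_t^{-2}$ and $\Psi_t=\Psi_{\varepsilon_t}$. For $\varepsilon'\le\varepsilon$, the function $\phi_{\varepsilon'}-\phi_\varepsilon$ is odd and is nonnegative on $y\le0$. Hence, for all $y$,
$$0\le\Psi_{t+1}(y)-\Psi_t(y)\le\delta_t:=\Psi_{t+1}(0)-\Psi_t(0).$$
Also $\Psi_t(0)\le\int_{-\infty}^0\phi_0=3\ln2$, so $\sum_t\delta_t\le3\ln2$. Since $U_{t+1}\le2U_t$,
$$\sum_t\varepsilon_t(z_t-f_t)^2\le2\sum_t\big(U_t^{-1}-U_{t+1}^{-1}\big)\le2.$$
Thus the numbers $r_t=\delta_t+2\varepsilon_t(z_t-f_t)^2$ have a bounded sum.

*One round.* We omit the index $t$. Let $\Lambda=\phi_0$ and $\tilde w=(1+2\varepsilon)\Lambda(y)-\varepsilon$. Then
$$(1+2\varepsilon)^2\Lambda(y)(1-\Lambda(y))=\tilde w(1-\tilde w)+\varepsilon+\varepsilon^2\le w(1-w)+2\varepsilon.$$
We have $\Lambda'=\Lambda(1-\Lambda)/3$, and $\ln\Lambda'$ is $\frac13$-Lipschitz. So $\phi_\varepsilon'\le\frac13e^{1/3}(w(1-w)+2\varepsilon)$ almost everywhere on $[y-1,y+1]$. Moreover $|D|\le\min\{1,2|z-f|\}$ and $\frac23e^{1/3}<1$. It follows that
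$$\Psi(y+D)\le\Psi(y)+wD+(w(1-w)+2\varepsilon)(z-f)^2.$$
Together with the identity $\ell(p)=\ell(z)-wD-w(1-w)(z-f)^2$ and the symmetry of $\Psi$, this gives
$$\ell(p)-\ell(z)\le\Psi(y)-\Psi(y+D)+2\varepsilon(z-f)^2,\tag{10}$$
$$\ell(p)-\ell(f)\le\Psi(-y)-\Psi(-y-D)+2\varepsilon(z-f)^2.\tag{11}$$

*(a)* We have $\Psi_t(-y_{t+1})\le\Psi_t(-y_t-D_t)+a_t$. If the cap in step 4 is inactive, this is the Lipschitz property. If it is active, the left side is $0$ because $U_t\le t$. By (11),
$$\ell_t(p_t)-\ell_t(f_t)\le\Psi_t(-y_t)-\Psi_{t+1}(-y_{t+1})+a_t+r_t.$$
Sum over $t\le T$ and apply (9).

*(b)* Since $y_{t+1}\le y_t+D_t$, inequality (10) gives
$$\ell_t(p_t)-\ell_t(z_t)\le\Psi_t(y_t)-\Psi_{t+1}(y_{t+1})+r_t.$$
Sum over $(T_0,T]$ and use $y_{T_0+1}\le3\ln(1+T_0^2)$.

*(c)* If $w_{T+1}>0$, then
$$-3\ln(1+U_{T+1}^2)<y_{T+1}\le3\ln(1+T_0^2)+\sum_{T_0<t\le T}(D_t-a_t).$$
Now apply (9).

*(d)* The cap increases with $t$, so $|y_{t+1}-y_t|\le2|z_t-f_t|+2/h(t)$. Also $|\varepsilon_{t+1}-\varepsilon_t|\le2|z_t-f_t|$. Finally, $\phi_\varepsilon(y)$ is $\frac14$-Lipschitz in $y$ and $1$-Lipschitz in $\varepsilon$. ∎

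## 5 Lower Bound for no-regret Dynamics

We bias the random outcomes just enough to make $x^*$ violate the budget. A dynamics that converges too quickly stays near $x^*$ under the biased distribution as well. This contradicts a regret bound that holds on every realization.

Let $\mathcal F_{t-1}$ contain everything determined before the random outcome of round $t$, including $x(t)$ and any randomness used to choose it. Let $\psi_t$ be uniformly bounded and $\mathcal F_t$-measurable, with
$$\mathbf E[\psi_t\mid\mathcal F_{t-1}]=0,\qquad\mathbf E[\psi_t^2\mid\mathcal F_{t-1}]\le1.$$
Let $J>0$ be such that $J(t)/t$ is nonincreasing with limit $0$. For a large horizon $T$, put
$$\theta=\sqrt{2J(T)/T},\qquad Z_t=\prod_{\tau\le t}(1+\theta\psi_\tau),$$
and let $\mathbf Q=\mathbf Q_T$ be the measure with density $Z_T$. We write $O_{\mathbf Q}$ and $o_{\mathbf Q}$ for orders in $\mathbf Q_T$-probability as $T\to\infty$.

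**Lemma 6.** *Let $Y_t\ge0$ be $\mathcal F_t$-measurable, and suppose that $\sum_te^{(1+\eta)J(t)}\mathbf E[Y_t]<\infty$ for some $\eta>0$. Then $\sum_{t\le T}Y_t=O_{\mathbf Q}(1)$.*

*Proof.* Put $\beta=\eta/2$. For large $T$,
$$\mathbf E_{\mathbf Q}\big[(1+\theta\psi_t)^\beta\mid\mathcal F_{t-1}\big]=\mathbf E\big[(1+\theta\psi_t)^{1+\beta}\mid\mathcal F_{t-1}\big]\le1+\tfrac12\beta(1+\beta)\theta^2+O(\theta^3)\le e^{\beta(1+\eta)\theta^2/2}.$$
So $(Z_te^{-(1+\eta)t\theta^2/2})^\beta$ is a $\mathbf Q$-supermartingale. For $t\le T$ we have $t\theta^2/2\le J(t)$. By Ville's inequality, the event $\mathcal E$ that $Z_t\le Ae^{(1+\eta)J(t)}$ for all $t\le T$ has $\mathbf Q[\mathcal E]\ge1-A^{-\beta}$. Moreover,
$$\mathbf E_{\mathbf Q}\Big[\mathbf 1_{\mathcal E}\sum_{t\le T}Y_t\Big]\le\sum_{t\le T}\mathbf E\Big[Z_tY_t\mathbf 1\{Z_t\le Ae^{(1+\eta)J(t)}\}\Big]\le A\sum_te^{(1+\eta)J(t)}\mathbf E[Y_t].$$
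Take $A$ large and apply Markov's inequality. ∎

### 5.1 Proof of Theorem 2(a)

Suppose that the bound fails for all large $t$. Choose $\eta>0$ with $(1+\eta)^2<1+\epsilon$, and set $J=(1+\eta)R/\kappa_i$. Let $g_t=\nabla_{x_i}c_i(x^*,\omega_t)$, which has mean zero because $x_i^*$ is interior. Choose $a$ with $a^\top H_ia=1$ and $a^\top\Sigma_ia=\kappa_i$, and let $\psi_t=a^\top g_t/\sqrt{\kappa_i}$.

Under $\mathbf Q$ the states $\omega_1,\dots,\omega_T$ are i.i.d., with $\mathbf E_{\mathbf Q}\psi_t=\theta$ and $\mathbf E_{\mathbf Q}g_t=O(\theta)$. Since $R(t)\ge\frac14\ln t$, the series $\sum t^{-1}e^{-cR(t)}$ converges for every $c>0$. Lemma 6 therefore applies to $Y_t=\|e(t)\|^2$, where $e(t)=x(t)-x^*$. With Cauchy-Schwarz it gives
$$\sum_{t\le T}\|e(t)\|^2=O_{\mathbf Q}(1),\qquad\sum_{t\le T}\|e(t)\|=O_{\mathbf Q}(\sqrt T).\tag{12}$$

Consider the fixed action $u=x_i^*-\theta\sqrt{\kappa_i}\,a$, which is feasible for large $T$. The regret against $u$ is $\sum_{t\le T}(B_t+B_t')$, where
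$$\begin{aligned}
B_t&=c_i(x(t),\omega_t)-c_i(x_i^*,x_{-i}(t),\omega_t)=g_t^\top e_i(t)+O(\|e(t)\|^2),\\
B_t'&=c_i(x_i^*,x_{-i}(t),\omega_t)-c_i(u,x_{-i}(t),\omega_t)\\
&=\theta\kappa_i\psi_t-\tfrac12\theta^2\kappa_i\,a^\top\nabla^2_{x_i}c_i(x^*,\omega_t)\,a+o(\theta^2)+O(\theta\|e(t)\|).
\end{aligned}$$

The $\mathbf Q$-martingale $M_T=\sum_{t\le T}(g_t-\mathbf E_{\mathbf Q}g_t)^\top e_i(t)$ has predictable variation $O(\sum\|e(t)\|^2)=O_{\mathbf Q}(1)$. Stopping it before the variation exceeds a large constant and applying Chebyshev's inequality shows that $M_T=O_{\mathbf Q}(1)$. By (12),
$$\sum_{t\le T}B_t\ge-O_{\mathbf Q}(1+\theta\sqrt T)=-o_{\mathbf Q}(R(T)).\tag{13}$$
Next, $\sum\psi_t=\theta T+O_{\mathbf Q}(\sqrt T)$, and the average of the Hessians is $H_i+o_{\mathbf Q}(1)$. Using the second bound in (12),
$$\sum_{t\le T}B_t'=\tfrac12\kappa_i\theta^2T+o_{\mathbf Q}(R(T))=(1+\eta+o_{\mathbf Q}(1))R(T).$$
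For every large $T$, some realization therefore has regret above $(1+\eta/2)R(T)$. This contradicts the assumption that player $i$ respects $R$. ∎

### 5.2 Proof of Corollary 1

Let $i$ attain the maximum defining $\sigma^2>0$. Then $\mu_i^*$, and hence $x_i^*$, lies in $(0,1)$. After dividing her cost by $(1-\alpha_i)^2$, we have $H_i=2/(1-\alpha_i)^2$ and $\Sigma_i=4\sigma^2/(1-\alpha_i)^2$. So $\kappa_i=2\sigma^2$, and part (a) follows from Theorem 2(a).

The upper bound in (b) is Theorem 1 with $q=1$ and $\sigma^2\le1/4$. For the lower bound, take a path of three agents. The endpoints have $\alpha=1$ and internal opinions $0$ and $1$. The center $i$ has $\alpha_i=s_i=1/2$, so $\kappa_i=1/2$ after normalization.

Suppose that $\mathbf E\|e(t)\|=O(t^{-1/2-2c-\epsilon})$, and repeat Section 5.1 with $2c(1+\eta)^2<2c+\epsilon$. Lemma 6 applies to $Y_t=\|e(t)\|/\sqrt t$, which gives the second bound in (12). The first bound was otherwise used only for (13), which we now prove directly. Here
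$$B_t=g_te_i(t)+4e_i(t)^2-4e_i(t)e_{W_i(t)}(t)\ge g_te_i(t)+2e_i(t)^2-2e_{W_i(t)}(t)^2.$$
The regret of an endpoint $j$ is $\sum_{t\le T}e_j(t)^2$, which is $o(R(T))$ by Definition 2. By Hoeffding's lemma, $\exp(-\lambda(M_T+2\sum e_i(t)^2))$ has $\mathbf Q$-expectation at most $1$ for a small constant $\lambda>0$. Hence $M_T+2\sum e_i(t)^2\ge-O_{\mathbf Q}(1)$. This proves (13), and the same contradiction follows. ∎

### 5.3 Proof of Theorem 3(a)

Let $g=g_{i,u}$ attain $v$, and write $g_t=g(A_{-i}(t))$. Given $\mathcal F_{t-1}$, it has mean $\nu_t=O(\|e(t)\|)$ and variance $v_t=v+O(\|e(t)\|)$. Set
$$\psi_t=\frac{g_t-\nu_t}{\sqrt{\max\{v,v_t\}}},\qquad J(t)=(1+\eta)\frac{R(t)^2}{2vt},$$
where $\eta>0$ and $(1+\eta)^2<1+\epsilon$.

Suppose that the bound fails for all large $t$. Since $J(t)/\ln t\to\infty$, Lemma 6 gives $\sum_{t\le T}\|e(t)\|=O_{\mathbf Q}(1)$. Also $\mathbf E_{\mathbf Q}[g_t\mid\mathcal F_{t-1}]=\theta\sqrt v+O(\|e(t)\|)$. The regret of player $i$ against $u$ is therefore
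$$\sum_{t\le T}\big(g_t+O(\|e(t)\|)\big)=\theta\sqrt v\,T+O_{\mathbf Q}(\sqrt T)=\big(\sqrt{1+\eta}+o_{\mathbf Q}(1)\big)R(T),$$
a contradiction. ∎

## 6 Game Aware Update Rules

We now match the lower bounds in general games. The players keep ledgers that can be computed from the public history. Round $t$ is *regular* if every ledger is at most $R(t)$ at its start, and *guarded* otherwise. In a regular round each player plays $x_i^*$. Ledgers change only in regular rounds, and by bounded amounts. So after any round $T$, every ledger is at most $R(T)+C$, whatever the opponents do.

*Proof of Theorem 3(b).* For each player $i$ and pure action $u$, the ledger $L_{i,u}(t)$ is the sum of $g_{i,u}(A_{-i}(\tau))$ over the regular rounds $\tau\le t$. In guarded rounds each player follows a copy of Hedge that runs on the guarded rounds only. By (F3), her regret against $u$ is at most $L_{i,u}(T)+O(\sqrt T)\le(1+o(1))R(T)$.

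Suppose that everyone follows the rule, and put $\lambda=R(t)/(vt)=o(1)$. Each $g_{i,u}$ has either negative mean, or mean zero and variance at most $v$. In both cases $\ln\mathbf Ee^{\lambda g_{i,u}}\le(1+o(1))\lambda^2v/2$. Conditioning round by round and applying Markov's inequality,
$$\mathbf P[L_{i,u}(t-1)>R(t)]\le\exp\Big(-\lambda R(t)+(1+o(1))\frac{t\lambda^2v}2\Big)=\exp\Big(-(1-o(1))\frac{R(t)^2}{2vt}\Big).$$
A union bound over $(i,u)$ bounds the probability that round $t$ is guarded. ∎

*Proof of Theorem 2(b).* Let $\ell_{i,t}(u)=c_i(u,x_{-i}(t),\omega_t)$, and let $f_i(t)$ minimize $\sum_{\tau<t}\ell_{i,\tau}$, with $f_i(1)=x_i^*$. Let $\bar c_i$ be the expected cost. The best response $\mathrm{BR}_i(x_{-i})$ under $\bar c_i$ is unique and continuous. The ledger $L_i(t)$ is the sum of $\ell_{i,\tau}(x_i^*)-\ell_{i,\tau}(f_i(\tau))$ over the regular rounds $\tau\le t$.

On the guarded rounds, player $i$ runs the algorithm of (F2) with two experts, $f_i(t)$ and an action $z_i(t)$ defined as follows. The weights $w_i(t)$ on the experts $f_i(t)$ are determined by the public history. By Brouwer's theorem there is a profile $\hat x$ with
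$$\hat x_i=(1-w_i(t))\,\mathrm{BR}_i(\hat x_{-i})+w_i(t)f_i(t)\qquad\text{for all }i.$$
The players select $\hat x$ by a common rule. Player $i$ sets $z_i(t)=\mathrm{BR}_i(\hat x_{-i})$ and plays $\hat x_i$. By (F1) and (F2), her regret against arbitrary opponents is at most $L_i(T)+O(\ln T)\le(1+o(1))R(T)$.

Suppose that everyone follows the rule, and set $z_i(t)=x_i^*$ in regular rounds. Then $z_i(t)=\mathrm{BR}_i(x_{-i}(t))$ in every round. By (F2),
$$\sum_{t\le T}\sum_i\big(\ell_{i,t}(x_i(t))-\ell_{i,t}(z_i(t))\big)\le C.$$
The conditional mean of the $t$-th term is $\Gamma(x(t))$, where
$$\Gamma(x)=\sum_i\big(\bar c_i(x)-\bar c_i(\mathrm{BR}_i(x_{-i}),x_{-i})\big).$$
This function is continuous and nonnegative, and vanishes only at $x^*$. Azuma's inequality and compactness show that, for each fixed $\delta>0$, we have $\frac1T\sum_{t\le T}\|e(t)\|\le\delta$ with probability at least $1-Ce^{-cT}$. With the same kind of probability, $\|\frac1T\sum_{t\le T}\nabla_{x_i}c_i(x^*,\omega_t)\|\le\delta$.

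When both bounds hold, the gradient of $\frac1T\sum_{t\le T}\ell_{i,t}$ at $x_i^*$ is $O(\delta)$. Strong convexity then gives $\|f_i(T+1)-x_i^*\|=O(\delta)$. Take $t_0$ as in (1). Since $t_0/R(t)\to\infty$, for each fixed $\delta>0$ and outside a negligible event,
$$\|f_i(\tau)-x_i^*\|\le\delta\qquad\text{for all }i\text{ and all }\tau>t_0.\tag{14}$$

Fix $0<\lambda<1/\kappa$. In a regular round with $\Delta=f_i(\tau)-x_i^*$, the ledger increment $Y$ satisfies
$$\mathbf E[e^{\lambda Y}\mid\text{past}]=1-\tfrac\lambda2\Delta^\top H_i\Delta+\tfrac{\lambda^2}2\Delta^\top\Sigma_i\Delta+o(\|\Delta\|^2).$$
This is at most $1$ when $\|\Delta\|\le\delta$ and $\delta$ is small. So the exponential of $\lambda$ times the sum of these increments, over regular rounds after $t_0$ with $\|\Delta\|\le\delta$, is a supermartingale.

If round $t$ is guarded, some ledger has grown by at least $R(t)-R(t_0)-C\ge(1-3\eta)R(t)$ since $t_0$. By (14) and Ville's inequality, this has probability at most $Ce^{-\lambda(1-3\eta)R(t)}$ plus a negligible term. Let $\eta\to0$ and $\lambda\to1/\kappa$. ∎

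## A Guarded Best Response Convergence Rate

This appendix contains the two proofs postponed from Section 3.

*Proof of Lemma 2.* Let $\gamma$ be the smallest nonzero difference between coordinates of $x^*$, or $1$ if there is none. Choose $\beta\in(0,1/2)$ small and $A\ge1$ large so that
$$(1+\rho/2)2^\beta\le1+\rho,\qquad\frac1A+\frac{2^\beta}{1-\beta}\le1+\rho.$$
Let $t_1=\lceil t/m^{11/\beta}\rceil$. Since $t_1\to\infty$, every $d_i$ divides the number $K$ used in any round $\tau\ge t_1$. By Hoeffding's inequality, outside a rare event the following hold for all $\tau\in[t_1,t]$:

1. $\|S(\tau)\|/(\tau-1)\le(t_1/\tau)^{1/2}$.
2. For every $i$, the empirical distribution function of $b_i^*(r)$ over the window of round $\tau$ is within $1/(4K)$ of the true one.

Fix $i$ and such a round $\tau$. Let $\chi_k^*$ be the quantile that step 2 of the algorithm would compute from the values $b_i^*(r)$. The true distribution function takes only multiples of $1/K$ as values. By the second property, $\chi_k^*$ is therefore the true quantile. In particular, exactly $K|B|/d_i$ of the $\chi_k^*$ equal the equilibrium opinion of class $B$, and the mean of the $\chi_k^*$ is $\mu_i^*$.

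Let $E=\max_{\tau/2\le r<\tau}\|e(r)\|$. Order statistics are $1$-Lipschitz in the maximum norm, so $|\chi_k-\chi_k^*|\le E$. Consider an observation $b_i(r)$ of the window within $1/m(\tau)$ of $\chi_k$.

- If $E\le\gamma/3$, then $|b_i^*(r)-\chi_k^*|\le2E+1/m(\tau)<\gamma$. Hence $b_i^*(r)=\chi_k^*$ and $|b_i(r)-\chi_k^*|\le E$.
- If $E>\gamma/3$, then $|b_i(r)-\chi_k^*|\le E+1/m(\tau)\le(1+\rho/2)E$.

In both cases we get $\|z(\tau)-\mu^*\|\le(1+\rho/2)E$.

We now show by induction that $\|e(\tau)\|\le A(t_1/\tau)^\beta$ for all $\tau\le t$. This is trivial for $\tau\le t_1$. For larger $\tau$, the induction hypothesis gives
$$E\le2^\beta A(t_1/\tau)^\beta,\qquad\frac1{\tau-1}\sum_{r<\tau}\|e(r)\|\le\frac{2^\beta}{1-\beta}A(t_1/\tau)^\beta.$$
By (3), the first property and the choice of constants, both $\|z(\tau)-\mu^*\|$ and $\|f(\tau)-\mu^*\|$ are at most $(1+\rho)A(t_1/\tau)^\beta$. Equation (2) closes the induction, since $(1-\rho)(1+\rho)\le1$. For $\tau\ge t/8$ all three bounds are $O(m^{-11})$, which proves the first assertion.

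For $\tau\in[t/4,t]$ we now have $E\le m^{-10}$. Thus $2E\le1/m(\tau)$ and $2E+1/m(\tau)<\gamma$. The observations within $1/m(\tau)$ of $\chi_k$ are then exactly those with $b_i^*(r)=\chi_k^*$. By the second property, each class fills at least a $1/(2K)$ fraction of the window, which is more than $m^5$ observations. This proves (4). ∎

*Proof of Lemma 4.* We work on the event where Lemma 2 and (5) hold. Write $\Phi=\Phi_t$, $L=2dm^5$ and $M=mL$.

Call a round $r\in[t/3,t]$ *balanced* if the following two conditions hold for every agent $i$ and each of her classes $B$:

- $i$ meets $B$ at least $m(r)^5$ times in $[r-L,r)$;
- the empirical distribution of $W_i$ over $\mathcal L_{i,B}(r)$ is within $\ell_1$ distance $m^{-2}$ of the uniform distribution on $B$.

Reading backwards from $r$, the members of $B$ that $i$ meets are i.i.d. and uniform. By Hoeffding's inequality, a round is unbalanced with probability at most $Ce^{-cm}$.

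Call $\tau\in(t/2,t]$ *typical* if all rounds of $[\tau-M,\tau]$ are balanced. This fails with probability at most $CMe^{-cm}\le m^{-4}$, and it depends only on the meetings in $[\tau-2M,\tau)$. These events are independent within each residue class modulo $2M$. Applying Hoeffding's inequality to each residue class shows that, outside a rare event, at most $2m^{-4}t$ rounds are atypical. By (5), they contribute at most $8m^{-4}t\Phi^2$ to the sum.

It remains to prove that $\|z(\tau)-\mu(\tau)\|\le Cm^{-2}\Phi$ for typical $\tau$. Freeze $w$ and $f$ at time $\tau$, and let $\hat e$ solve
$$\hat e_i=(1-\alpha_i)\Big[(1-w_i(\tau))(P\hat e)_i+w_i(\tau)(f_i(\tau)-\mu_i^*)\Big].$$
The right side is a contraction that preserves the ball of radius $\Phi$. So $\hat e$ exists and $\|\hat e\|\le\Phi$.

Let $r\in[\tau-M,\tau]$. Lemmas 1(d) and 2 give $\|w(r)-w(\tau)\|\le CMm^{-10}\le Cm^{-4}$. Also $\|f(r)-f(\tau)\|\le3M/t\le m^{-2}\Phi$, because $\Phi\ge t^{-1/2}$. Since $r$ is balanced, (4) gives
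$$\|z(r)-\mu^*-P\hat e\|\le\max_{r-L\le r'<r}\|e(r')-\hat e\|+m^{-2}\Phi.\tag{15}$$
Subtracting the equation for $\hat e$ from (2), we obtain
$$\|e(r)-\hat e\|\le(1-\rho)\max_{r-L\le r'<r}\|e(r')-\hat e\|+Cm^{-2}\Phi.$$
By (5), $\|e-\hat e\|\le2\Phi$ on $[\tau-M-L,\tau]$. Applying the last inequality $m$ times, each time moving the left endpoint forward by $L$, gives
$$\|e(r)-\hat e\|\le2(1-\rho)^m\Phi+Cm^{-2}\Phi\le Cm^{-2}\Phi\qquad\text{for }r\in[\tau-L,\tau].$$
Finally,
$$z(\tau)-\mu(\tau)=\big(z(\tau)-\mu^*-P\hat e\big)-P\big(e(\tau)-\hat e\big),$$
and both terms are $O(m^{-2}\Phi)$ by (15) and the last bound. ∎
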